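# ON THE ARITHMETIC COST OF SOLVING SPARSE BANDED SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimination fills the band of a matrix and so loses the advantage of any zeros inside it. We show that these zeros can be exploited, wherever they lie, when cost is measured in exact arithmetic operations.

Let a nonsingular real matrix have order $n$, bandwidth $m$ and $N$ non-zeros, and let a positive lower bound on its singular values be given. Then $k$ systems can be solved to any prescribed tolerance in $O((m+k)N)$ operations, using at most $m+1$ conjugate gradient steps in all. The count depends on neither the tolerance nor the condition number. In particular, the inverse can be approximated in $O(nN)$ operations even if there is no band.

We also give an exact method. Let $2<\omega\le3$ be an attainable exponent for matrix multiplication. If $N=O(n)$ and $n\ge m^{\omega(\omega-1)/2}$, the method takes $O(nm^{\omega/2}\log m)$ operations, against $O(nm^{\omega-1})$ for block elimination. A randomized version works over every field, with a polylogarithmic overhead in small fields. Both results extend, up to logarithmic factors, to matrices with a given tree decomposition of width $m$. No numerical stability is claimed.

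## Introduction

The conjugate gradient algorithm of Hestenes and Stiefel [11] and the band Cholesky factorization profit from different features of a positive definite system

$$Ax=b.$$

Let $A$ have order $n$, $N$ non-zeros and bandwidth $m$ (i.e., $a_{ij}=0$ for $|i-j|>m$). The iteration profits from sparsity and terminates in $O(nN)$ operations. The factorization profits from the band and takes about $nm^2/2$ multiplications. Cline [8, section 4] compared the two, drawing attention to the zeros within the band, and found a bandwidth beyond which the iteration is certain to be cheaper. His threshold grows with the condition number and with the accuracy required. We ask whether a single method can profit from both features, at a cost independent of the condition number.

The best general bounds known to us use only one feature. Fix $\omega$, with $2<\omega\le3$, such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and $\omega=2.372$ is permitted [1]. Block elimination costs $O(nm^{\omega-1})$. Methods descended from nested dissection [2], [13] attain this bound with the treewidth in place of $m$ [16]. Reordering is no general remedy: there are graphs with $m$ vertices and $O(m)$ edges for which every elimination order creates a clique of size proportional to $m$ [13], and such graphs can be strung along a band. On the other side, Kelner [12] has obtained the bound $nN$, up to logarithmic factors, in bit operations. That bound does not decrease with $m$.

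We make three observations.

First, given a positive lower bound on the singular values, any tolerance can be met in $m+1$ conjugate gradient steps of cost $O(N)$ each. Thus the bandwidth replaces the order in the classical termination bound.

Second, under the same assumption, each further right-hand side supplied together with the first costs only $O(N)$ operations.

Third, if $N=O(n)$, even the exact solution can be found with fewer operations than block elimination uses, by a factor which is a positive power of $m$.

All counts are of exact additions, subtractions, multiplications, divisions and comparisons. This is the model in which the conjugate gradient algorithm terminates. Our real algorithms can amplify rounding errors enormously, and we prove nothing about their cost in finite precision. The exact method also works over finite fields, where this difficulty does not arise. We have not been able to reach $O(mN)$ for the exact solution.

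In section 1 we derive the basic algorithm and compare it with band Cholesky factorization. Section 2 treats many right-hand sides and inversion. Section 3 gives the exact method. In section 4 the results are carried over to matrices which are not banded.

## 1. The Algorithm and Its Termination

Norms are Euclidean unless marked. Let $G$ be symmetric positive definite of order $s$. The conjugate gradient algorithm for $Gv=c$ starts from $v^{(0)}=0$ and $r_0=p_0=c$. While $r_i\ne0$, it sets

$$
\begin{aligned}
\rho_i&=\frac{r_i^Tr_i}{p_i^TGp_i}, & v^{(i+1)}&=v^{(i)}+\rho_ip_i, & r_{i+1}&=r_i-\rho_iGp_i,\\
e_i&=\frac{r_{i+1}^Tr_{i+1}}{r_i^Tr_i}, & p_{i+1}&=r_{i+1}+e_ip_i .
\end{aligned}
\tag{1}
$$

It reaches the solution, with $r_t=0$, for some $t\le s$ [11]. A step requires one product with $G$ and $5s+2$ other multiplications, where divisions are counted as multiplications.

Now let $A$ be any nonsingular real matrix, so that $N\ge n$. In this section and the next only the upper half of the band matters. We assume that $0\le m<n$ and

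$$a_{ij}=0\quad\text{for } j>i+m. \tag{2}$$

Let $\alpha>0$ be a known lower bound on the singular values of $A$, and let $0<\varepsilon\le1$ be the tolerance. The bound $\alpha$ may be arbitrarily crude, since it will not enter the operation count.

Put $s=m+1$ and $\delta=\varepsilon\alpha/4$. Let $J$ have ones in the positions $(i,i+s)$ and zeros elsewhere, and set

$$A_\delta=A+\delta J.$$

Since $\|J\|\le1$, the singular values of $A_\delta$ are at least $\alpha/2$. If $A_\delta x=b$, then

$$\|b-Ax\|=\delta\|Jx\|\le\frac{2\delta}{\alpha}\|b\|\le\varepsilon\|b\|.$$

It therefore suffices to solve the perturbed system.

Separate the first $s$ unknowns and the last $s$ equations, writing

$$
A_\delta=\begin{bmatrix}P&T\\R&S\end{bmatrix},\qquad
x=\begin{bmatrix}y\\z\end{bmatrix},\qquad
b=\begin{bmatrix}b'\\b''\end{bmatrix},
$$

with $R$ of order $s$. By (2), $T$ is lower triangular and all its diagonal entries equal $\delta$. Hence $A_\delta x=b$ is equivalent to

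$$Cy=c,\qquad z=T^{-1}(b'-Py), \tag{3}$$

where

$$C=R-ST^{-1}P,\qquad c=b''-ST^{-1}b'.$$

If $s=n$, we simply have $C=A$ and $c=b$.

The matrix $A_\delta$ maps $(y,-T^{-1}Py)$ to $(0,Cy)$. Thus $\|Cy\|\ge(\alpha/2)\|y\|$ for all $y$, and

$$G=CC^T\ \text{ is positive definite, with eigenvalues at least }\alpha^2/4. \tag{4}$$

We solve $Gv=c$ by (1), put $y=C^Tv$, and obtain $z$ from (3).

The matrix $C$ is never formed. A product with $C$ is computed by forward substitution with $T$, and a product with $C^T$ by back substitution with $T^T$. Either one uses each non-zero of $A$ once and makes $n-s$ divisions. We call this a *sweep*. It costs at most $N+n$ multiplications and $O(N)$ additions.

The iteration takes at most $2s$ sweeps, and the vectors $c$, $y$ and $z$ take at most one each. The remaining multiplications number at most $5s^2+3s+2$. This proves our first result.

**Theorem 1.** *Let $A$ be a real matrix with $N$ non-zeros which satisfies (2). Given a lower bound $\alpha>0$ on its singular values and a tolerance $0<\varepsilon\le1$, the algorithm above, in exact arithmetic, finds $x$ with*

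$$\|b-Ax\|\le\varepsilon\|b\|$$

*in at most $m+1$ conjugate gradient steps. It uses $O((m+1)N)$ operations, of which at most*

$$(2m+5)(N+n)+5(m+2)^2$$

*are multiplications, and it stores $O(n)$ numbers besides $A$.*

The multiplication count used in [8] for band Cholesky factorization and the two triangular systems is $n(m+1)(m+6)/2$. Suppose that $m\ge4(N/n+1)$ and $n\ge3(m+2)$. Our count is then at most

$$
n\left[\frac{m(2m+5)}4+\frac{5(m+2)}3\right]
=n\left[\frac{m^2}2+\frac{35m}{12}+\frac{10}3\right]
<\frac n2(m+1)(m+6).
$$

**Corollary.** *Let $A$ be positive definite of bandwidth $m$, with $\alpha$ given. If $m\ge4(N/n+1)$ and $n\ge3(m+2)$, then the multiplication count of Theorem 1 is below that of the band Cholesky method, for every condition number and every tolerance.*

Roughly, it is enough that less than one eighth of the band be occupied.

Guessing a few unknowns and sweeping through the rest is the classical device of marching (see Bank and Rose [3]). Wang, Xu and Zhou [17] apply it to any matrix whose graph has a small zero forcing set. These methods need a large nonsingular triangular submatrix, which a sparse banded matrix need not have. Here the perturbation supplies one. The corresponding fact about graphs, that adding edges can lower the zero forcing number to about the pathwidth, is in [4]. Saving operations by introducing a small parameter is an idea of Bini, Capovani, Romani and Lotti [5].

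The price is paid in word length. The entries of $T^{-1}$ can be of order $\delta^{-(n-s)}$, so the corollary does not predict running times in floating point arithmetic.

## 2. One Right-Hand Side vs. Many

With $k$ right-hand sides we could run the iteration $k$ times, at a cost of $O(ksN)$. We could also form and invert $C$, but then we would pay for dense operations on matrices of order $s$. A second perturbation avoids both expenses. It couples the $k$ systems so that one can march from each to the next.

**Theorem 2.** *Let $G$ be symmetric positive definite of order $s$, and let a lower bound $\mu>0$ on its eigenvalues be given. For any $c_1,\dots,c_k$ and $0<\theta\le1$, vectors $v_1,\dots,v_k$ satisfying*

$$\|c_j-Gv_j\|\le\theta\max_i\|c_i\|,\qquad j=1,\dots,k,$$

*can be computed in exact arithmetic with at most $s+2k-2$ products of $G$ with a vector and $O(s(s+k))$ other operations.*

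*Proof:* Put $\eta=\theta\mu/2$. Define the $v_j$ by

$$v_{k+1}=0,\qquad Gv_j=c_j+\eta v_{j+1},\qquad j=k,\dots,1. \tag{5}$$

With $\gamma=\max_i\|c_i\|$ we have $\|v_j\|\le\gamma/\mu+\|v_{j+1}\|/2$, and hence $\|v_j\|\le2\gamma/\mu$ for all $j$. Therefore

$$\|c_j-Gv_j\|=\eta\|v_{j+1}\|\le\theta\gamma.$$

It remains to compute these vectors. Form

$$f_1=c_1,\qquad f_j=Gf_{j-1}+\eta^{j-1}c_j,\qquad j=2,\dots,k,$$

using $k-1$ products. Induction with (5) gives $G^jv_1=f_j+\eta^jv_{j+1}$. In particular,

$$v_1=G^{-k}f_k .$$

If $f_k=0$, then $v_1=0$. Otherwise, run (1) once with right-hand side $f_k$, until it terminates after $t\le s$ steps. Let $V$ have columns $r_0,\dots,r_{t-1}$, and let $W$ have columns $p_0,\dots,p_{t-1}$. The recurrences say that

$$Gp_i=(r_i-r_{i+1})/\rho_i,\qquad r_0=p_0,\qquad r_{i+1}=p_{i+1}-e_ip_i .$$

Since $r_t=0$, these can be written as $GW=VL$ and $V=WU$. Here $L$ is lower bidiagonal with diagonal entries $1/\rho_i$, and $U$ is unit upper bidiagonal. Thus $GV=VLU$, and

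$$v_1=G^{-k}r_0=V(LU)^{-k}(1,0,\dots,0)^T .$$

The right side requires the solution of $2k$ bidiagonal systems and one product with $V$. This takes $O(sk+s^2)$ operations and no further products with $G$.

Finally, read (5) in the forward direction:

$$v_{j+1}=(Gv_j-c_j)/\eta,\qquad j=1,\dots,k-1.$$

This takes $k-1$ more products and $O(sk)$ other operations. ∎

Equation (5) is a Sylvester equation. Finding its first column from one polynomial system, and the other columns by recurrence, is a technique used in observer design (see Datta and Saad [9]). Its use here rests on the fact that the coupling $\eta$ can be made as weak as we please at no cost in operations.

We now combine the two perturbations. Let $b_1,\dots,b_k$ be non-zero. Compute the reduced right-hand sides $c_1,\dots,c_k$ of (3). Apply Theorem 2 to the matrix (4), with $\mu=\alpha^2/4$ and

$$\theta=\frac{\varepsilon\beta}{4(\beta+\gamma')},\qquad \beta=\min_j\|b_j\|_\infty,\qquad \gamma'=\max_j\|c_j\|_1 .$$

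Set $y_j=C^Tv_j$, and complete it to $x_j$ by the second equation in (3). Then

$$\|b_j-A_\delta x_j\|=\|c_j-Gv_j\|\le\theta\gamma'\le\frac\varepsilon4\|b_j\|.$$

It follows that $\|x_j\|\le(2/\alpha)(5/4)\|b_j\|$, and so

$$\|b_j-Ax_j\|\le\frac\varepsilon4\|b_j\|+\delta\|x_j\|\le\frac78\,\varepsilon\|b_j\| .$$

The work consists of $O(s+k)$ sweeps and $O(s(s+k)+nk)$ other operations. Since $s\le n\le N$, we have the following.

**Theorem 3.** *Under the hypotheses of Theorem 1, let $b_1,\dots,b_k$ be given together. Vectors $x_j$ with $\|b_j-Ax_j\|\le\varepsilon\|b_j\|$ for every $j$ can be computed in*

$$O((m+k)N)$$

*exact arithmetic operations. The implied constant is absolute.*

Every matrix satisfies (2) with $m=n-1$. Taking the columns of the identity as right-hand sides, with tolerance $\varepsilon/n$, gives a result which needs no band.

**Corollary.** *Let $A$ be any real matrix of order $n$ with $N$ non-zeros, and let a positive lower bound on its singular values be given. For every $\varepsilon>0$, a matrix $X$ with $\|I-AX\|\le\varepsilon$ can be computed in $O(nN)$ exact arithmetic operations.*

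Thus the whole inverse can be approximated within a constant multiple of the classical bound for one system. If $N=O(n)$, the cost is a bounded number of operations for each entry of $X$. For comparison, Casacuberta and Kyng [7] invert sparse matrices exactly, over finite fields, in $O(n^{2.2131})$ operations using fast rectangular multiplication.

## 3. Exact Solution of Sparse Banded Systems

The preceding algorithms divide by $\delta$ and $\eta$, so neither parameter can be set to zero. For an exact solution we cut the band into segments much longer than $m$, and apply block elimination only to the unknowns between the segments. This requires the inverses of many sparse matrices. Although we cannot invert one of them in nearly quadratic time, we can invert many at that average cost.

**Lemma.** *Let $G_1,\dots,G_q$ be matrices of order $\ell\ge2$ over a field. Suppose that $G_j$ and $G_j^T$ can each be applied to a vector in $N_j\ge\ell$ operations. Then in*

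$$O\Big(\ell\log\ell\sum_jN_j+\ell^\omega\Big)$$

*operations one can compute all the inverses explicitly, or discover that some $G_j$ is singular.*

*Proof:* Suppose first that $q\le\ell$. For an interval $H$ of indices, let $M_H$ be the product of the $G_j$, $j\in H$, in increasing order.

Form $G_1\cdots G_q$ by applying the factors to the columns of the identity, in $\ell\sum_jN_j$ operations. A dense matrix of order $\ell$ can be inverted, or found singular, in $O(\ell^\omega)$ operations [6]. Do this for the product, which is singular exactly when one of its factors is.

Suppose now that $M_H^{-1}$ is known. Split $H$ into a first half $H'$ and a second half $H''$. Since $M_H=M_{H'}M_{H''}$,

$$M_{H'}^{-1}=M_{H''}M_H^{-1},\qquad M_{H''}^{-1}=M_H^{-1}M_{H'} .$$

Evaluate these expressions by applying the individual $G_j$ to the columns or rows of $M_H^{-1}$. Together they cost at most $\ell\sum_{j\in H}N_j$ operations. Each level of bisection therefore costs at most $\ell\sum_jN_j$. After $\lceil\log_2q\rceil$ levels we have every $G_j^{-1}$.

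If $q>\ell$, work in batches of at most $\ell$ matrices. The dense inversions then cost $O(\ell^\omega+q\ell^{\omega-1})$ in all, and $q\ell^{\omega-1}\le q\ell^2\le\ell\sum_jN_j$. ∎

Recovering many inverses from the inverse of a product is Montgomery's device [14]. Its usual form would require several dense matrix products for each inverse and would gain nothing here. Bisection allows every multiplication to have one of the $G_j$ as a factor.

**Theorem 4.** *Let $A$ be nonsingular, of order $n$ and bandwidth $m\ge1$, with $N$ non-zeros. Let $\ell$ be an integer with $2m\le\ell\le2n$. Then $Ax=b$ can be solved exactly in*

$$O\left(\ell N\log\ell+\frac{nm^\omega}{\ell}+\ell^\omega\right) \tag{6}$$

*operations. Over the real numbers the algorithm is deterministic. Over any field with at least $50n^2$ elements it is randomized, its answer is always correct, and (6) bounds its expected cost. In smaller fields the bound is multiplied by $O(\log^2n)$.*

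*Proof:* Let $q=\lceil n/(\ell+2m)\rceil$. Append an identity block to $A$, and zeros to $b$, so that the order becomes $n'=q(\ell+2m)\le5n$. There are now at most $5N$ non-zeros.

Let $D=\operatorname{diag}(d_i)$, to be chosen below, and consider

$$Gx=A^TDb,\qquad G=A^TDA .$$

If $G$ is nonsingular, this is equivalent to $Ax=b$. The matrix $G$ is symmetric and has bandwidth at most $2m$.

Divide the indices into consecutive intervals $I_1,K_1,\dots,I_q,K_q$, with $|I_j|=\ell$ and $|K_j|=2m$. A block of $G$ can be non-zero only if its two intervals are equal or adjacent. Assume for the moment that the principal minors of $G$ on the $2q$ sets

$$I_j\qquad\text{and}\qquad I_1\cup\dots\cup I_q\cup K_1\cup\dots\cup K_j,\qquad j=1,\dots,q, \tag{7}$$

are non-zero.

For an index set $I$, let $A_I$ consist of the columns of $A$ in $I$, and let $N_I$ count their non-zeros. No column vanishes, so $N_I\ge|I|$. A block $G_{IK}=A_I^TDA_K$ can be applied to a vector in $O(N_I+N_K)$ operations without being formed. The algorithm has four stages.

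1. Compute every $G_{I_jI_j}^{-1}$ by the lemma. This costs $O(\ell N\log\ell+\ell^\omega)$.

2. Form the Schur complement $\Sigma$ obtained by eliminating all the $I_j$. It is block tridiagonal, with $q$ diagonal blocks of order $2m$. It is assembled from the blocks $G_{KK}$ and the terms $G_{KI}G_{II}^{-1}G_{IK'}$, where $K$ and $K'$ are adjacent to $I$. To form such a term, apply $G_{KI}$ to the $\ell$ columns of $G_{II}^{-1}$, and then $G_{K'I}$ to the $2m$ transposed rows of the result. This costs $O(\ell(N_I+N_K+N_{K'}))$. Forming $G_{KK}$ costs $O(mN_K)$. Each interval occurs a bounded number of times, so the total is $O(\ell N)$.

3. Factor $\Sigma$ by block elimination. The pivot blocks are nonsingular by the assumption on (7). The cost is $O(qm^\omega)=O(nm^\omega/\ell)$.

4. Reduce the right-hand side, solve with $\Sigma$, and substitute back. This costs $O(N+q\ell^2)=O(\ell N)$.

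The sum of these costs is (6).

It remains to choose $D$. By the Cauchy–Binet formula, for any index set $I$,

$$\det G_{II}=\sum_{|H|=|I|}(\det A_{HI})^2\prod_{h\in H}d_h ,$$

where $A_{HI}$ is the submatrix with rows $H$ and columns $I$. The columns of $A_I$ are independent, so at least one coefficient in this sum is non-zero. Over the real numbers, $D=I$ therefore makes every principal minor positive.

Over a general field, the product of the minors (7) is a non-zero polynomial in the $d_h$, of degree at most $2qn'\le25n^2$. If the variables of a non-zero polynomial of degree $d$ are drawn independently and uniformly from a set of size $\sigma$, it vanishes with probability at most $d/\sigma$ [15]. A set of size $50n^2$ thus gives success with probability at least $1/2$. A failure is detected in stage 1 or stage 3, and we then draw again.

A smaller field is replaced by an extension of degree $O(\log n)$. An operation in the extension costs $O(\log^2n)$ operations of the original field. ∎

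Three choices of $\ell$ are of interest.

**Corollary.** *Let $A$ be real and nonsingular, of bandwidth $m\ge2$. The system $Ax=b$ can be solved exactly within the following numbers of arithmetic operations.*

*(a) $O(nm^{\omega/2}\log m)$, if $N=O(n)$ and $n\ge m^{\omega(\omega-1)/2}$.*

*(b) $O(nm^{\omega-1-c})$ with $c=(\omega-2)/(\omega+2)$, if $N=O(n)$, for every $n>m$.*

*(c) $O(\sqrt\phi\,nm^2\log m)$ with ordinary matrix multiplication, if $N=\phi\,n(2m+1)$ and $n\ge m/\phi^2$.*

*Proof:* For (a), take $\ell=2\lceil m^{\omega/2}\rceil$. The condition on $n$ gives $\ell^\omega=O(nm^{\omega/2})$.

For (b), notice that $1+c(\omega+1)=\omega-1-c$. If $n\le m^{\omega-1-c}$, apply (1) to the normal equations, at a cost of $O(n^2)$. Otherwise take $\ell=2\lceil m^{1+c}\rceil$. The three terms of (6) are then of orders

$$nm^{1+c}\log m,\qquad nm^{\omega-1-c},\qquad m^{\omega(1+c)}=m^{2(\omega-1-c)},$$

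and each is within the stated bound.

For (c), take $\omega=3$ and $\ell=2\lceil m/\sqrt\phi\,\rceil$. Each of $\ell N$, $nm^3/\ell$ and $\ell^3$ is $O(\sqrt\phi\,nm^2)$. Also $\log\ell=O(\log m)$, because $\phi\ge1/(2m+1)$.

In every use of Theorem 4, the conditions on $n$ ensure that $\ell\le2n$. ∎

Suppose that a fraction $\phi$ of a long band is occupied. Apart from constant and logarithmic factors, the Cholesky count is then multiplied by $\sqrt\phi$ for an exact solution, and by $\phi$ for a solution to given tolerance. Figure 1 collects the bounds for $N=O(n)$.

| Method | $\omega=3$ | $\omega=2.372$ |
|---|---|---|
| Block elimination | $nm^2$ | $nm^{1.372}$ |
| Exact, every $n$ | $nm^{1.8}$ | $nm^{1.287}$ |
| Exact, $n\ge m^{\omega(\omega-1)/2}$ | $nm^{1.5}\log m$ | $nm^{1.186}\log m$ |
| To any tolerance, $\alpha$ given | $nm$ | $nm$ |

Figure 1. Order of the Number of Exact Arithmetic Operations When $N=O(n)$

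## 4. Use of the Algorithms for Matrices Which Are Not Banded

Call distinct indices $h$ and $j$ *neighbors* if $a_{hj}\ne0$ or $a_{jh}\ne0$. The *front* $F_i$ is the set of indices $j>i$ which have a neighbor $h\le i$. A matrix may have small fronts although no ordering gives it a narrow band. Small fronts are enough for both of our methods.

**Theorem 5.** *Let $A$ be nonsingular and ordered so that $|F_i|\le w$ for all $i$, where $1\le w<n$.*

*(a) A permutation of the columns brings $A$ into the form (2) with $m=w$. Hence, for real $A$ with $\alpha$ given, Theorems 1 and 3 hold with $w$ in place of $m$.*

*(b) The system $Ax=b$ can be rewritten, without arithmetic, as a nonsingular system of order at most $8n$ and bandwidth less than $8w$, with $N+O(n)$ non-zeros. Theorem 4 applies to this system.*

*Proof:* (a) The non-zeros in the first $i$ rows lie in the columns $\{1,\dots,i\}\cup F_i$, of which there are at most $i+w$. Sort the columns by the first row in which each has a non-zero. The non-zeros of row $i$ then lie in the first $i+w$ columns. The singular values are unchanged.

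(b) We use matrix stretching (compare Grcar [10]). Divide the indices into $q=\lceil n/w\rceil$ consecutive groups $K_t$ of size at most $w$, and put

$$B_t=K_t\cup F_{\max K_t}.$$

Then $|B_t|\le2w$, and for each $j$ the values of $t$ with $j\in B_t$ form an interval. Assign each non-zero $a_{hj}$ to the stage $t$ for which $\min(h,j)\in K_t$. Both $h$ and $j$ then lie in $B_t$. Let $a^{(t)}_{hj}$ equal $a_{hj}$ if that entry is assigned to stage $t$, and zero otherwise.

Introduce unknowns $x_{j,t}$ for $j\in B_t$, and $\lambda_{j,t}$ for $j\in B_t\cap B_{t+1}$. Any other $\lambda$ is read as zero. Let $b_{h,t}=b_h$ if $h\in K_t$, and $b_{h,t}=0$ otherwise. The equations of stage $t$ are

$$
\begin{aligned}
\sum_{j\in B_t}a^{(t)}_{hj}x_{j,t}+\lambda_{h,t}-\lambda_{h,t-1}&=b_{h,t}, && h\in B_t,\\
x_{j,t}-x_{j,t+1}&=0, && j\in B_t\cap B_{t+1}.
\end{aligned}
$$

The second set makes all copies of $x_j$ equal. Summing the first set over $t$ then gives $Ax=b$. Conversely, the solution of $Ax=b$ determines the $\lambda_{h,t}$ successively, and the last equation for each $h$ holds because the sum does. The new system is square and has exactly one solution, so it is nonsingular.

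Each stage has equally many equations and unknowns, at most $4w$, and involves only itself and the adjacent stages. Ordering by stages gives bandwidth less than $8w$ and order at most $4wq\le8n$. Only $O(n)$ non-zeros have been added. ∎

Orderings with small fronts come from separators. Suppose we can split each piece of the graph of $A$, by removing a separator, into components having at most two thirds of its vertices. Number the components recursively, and the separator last. The front $F_i$ then lies in the union of the separators of the pieces containing $i$.

A graph of treewidth $\tau$ has such separators of size at most $\tau+1$, so $w=O(\tau\log n)$. If instead a piece with $h$ vertices has a separator of size $O(h^\sigma)$, for a fixed $\sigma>0$, summing a geometric series gives $w=O(n^\sigma)$. Combining these bounds with Theorems 3, 4 and 5 gives the following.

**Corollary.** *Let $A$ be real and nonsingular, let the separators be supplied, and count exact arithmetic operations.*

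*(a) Given $\alpha$, any $k$ systems can be solved to any tolerance in $O((\tau\log n+k)N)$ operations for treewidth $\tau\ge1$, and in $O((n^\sigma+k)N)$ operations for separators of size $O(h^\sigma)$.*

*(b) For treewidth $\tau\ge1$, if $N=O(n)$ and $n\ge\tau^{\omega(\omega-1)/2}$, one system can be solved exactly in $n\tau^{\omega/2}(\log n)^{O(1)}$ operations.*

For treewidth, these bounds should be compared with $O(n\tau^{\omega-1})$ in [16].

For a three-dimensional mesh with $N=O(n)$ and $\sigma=2/3$, regular or not, one system takes $O(n^{5/3})$ operations and $O(n)$ storage. Ordinary nested dissection takes $O(n^2)$ operations and $O(n^{4/3})$ storage [13]. With fast multiplication, nested dissection takes $O(n^{\omega\sigma})$ operations, and our operation count improves on that only when $\sigma>1/(\omega-1)$.

Two questions remain. We do not know whether the exact solution can be had in nearly $mN$ operations. Nor do we know whether the savings over the real numbers can be retained when bit operations are counted, as Kelner [12] has retained the classical bound $nN$.
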